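# Sequential Strategic Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which forms of selection benefit an evaluator who anticipates them? We study finite games in which a biased researcher, possibly opposed by a challenger, inspects data step by step and steers which estimate of an effect is reported. Suppose that noise is jointly normal, with any correlation, and that the parties move costlessly, share their information, and play optimally for the true state. We show that a test with a recalibrated critical value is then at least as powerful as a preregistered test based on the noisiest admissible estimate. If the researcher acts alone and chooses among $N$ unbiased estimates, a required increase of $b$ standard errors in the critical value, at any significance level up to one half, multiplies the effective sample size by at least $1/(1-b^2/(2\log N))$. This bound is asymptotically sharp. Among logconcave noise distributions, only the normal makes every such game beneficial.

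*Keywords:* Strategic selection; Specification search; Comparison of experiments; Backward induction; Gaussian isoperimetry

*JEL codes:* C12, C72, C90, D82, D83

## 1 Introduction

Evidence is usually selected in stages. An investigator screens patients as they arrive, drops a site after a pilot, tries a second regression when the first disappoints, and stops when the numbers look good. Each choice depends on what came before, the candidate results are correlated, and sometimes an opponent also has a say. An evaluator who understands the process can raise the standard for acceptance until false positives return to their intended rate. How much power is left after this correction? Would the evaluator have done better by removing all discretion?

We compare two scenarios for testing whether an unknown effect $\theta$ is large:

- **Random Experiment.** The sample and the estimator are fixed in advance. The evaluator observes an estimate of $\theta$ with standard error $s$.
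- **Selection Game.** There are many admissible estimates of $\theta$, each of which would have standard error at most $s$ if fixed in advance. The evaluator announces a critical value. A researcher who wants acceptance, and possibly a challenger who wants rejection, then alternate between looking at data and making costless choices, until one estimate is reported.

Di Tillio, Ottaviani, and Sørensen (2018, 2021), henceforth DOS, analyze the case in which the researcher sees $k$ independent observations and reports the $n$ highest. They find that with normal noise this selection makes the evaluator better off. Truncating the same normal data from below makes the evaluator worse off, and they leave open what separates helpful from harmful forms of selection (DOS, 2018, Section 4.2).

A small example suggests that their finding extends well beyond ranks. The evaluator tests the average of two observations with standard normal noise. The researcher sees the first observation and may replace it, once, before any other is drawn. Consider the state that equals the critical value. The researcher keeps the first observation if it exceeds the critical value, which raises the acceptance probability from $1/2$ to $5/8$. By the envelope theorem, the slope of the acceptance probability in $\theta$ is the density of the report at the critical value, and this density is unchanged. But a normal test that accepts with probability $5/8$ is flatter than one that accepts with probability $1/2$. To match the selected pair at this point, a random sample would need about $2.2$ observations.

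Our first main result shows that the example is typical. By Theorem 1, if noise is jointly normal and play is optimal for the true state, *every* finite selection game gives at least the power of the random experiment, at every false positive rate and against every alternative. The menu of estimates, their correlation, the precision of the interim signals, and the order of moves are all unrestricted. The evaluator must know the game, but observes only the reported number.

The difficulty is that the report jumps when an interim signal crosses the point at which a party changes course. Concentration inequalities for continuous functions of normal variables therefore do not apply to it, and some sequential rules do destroy information. Under optimal play, however, a party changes course only where the continuation values agree. We represent continuation values by sets in Gaussian space. Moves become unions and intersections, and observations become symmetrizations. All three operations preserve the inequality that we need.

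Our second main result measures the gain when the researcher acts alone. Theorem 2 shows that the power function is convex on the probit scale, and derives from this a sharp relation between bias and accuracy. For a given number of unbiased admissible estimates, the more the critical value must be raised, the more informative the corrected test is guaranteed to be.

Theorem 3 is a converse. For every logconcave noise distribution other than the normal, a single choice between two observations, made by a poorly informed researcher or challenger, lowers power in some testing problem.

We apply the results to trials with selective enrollment, to specification search, and to regression with unknown nuisance coefficients, where we confirm a conjecture of DOS for normal errors. The last part of the paper treats a researcher who learns about the state from a normal prior, gives guarantees for other noise distributions, and shows by example why the assumptions on behavior matter.

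**Related Literature.** Fishman and Hagerty (1990) first asked how much discretion to allow a sender who can disclose only one signal. DOS compare selected experiments in the accuracy order of Lehmann (1988), and Di Tillio, Ottaviani, and Sørensen (2026) extend the comparison to intermediate order statistics. In those comparisons selection is by rank among independent draws. They allow general signal distributions and establish monotonicity in the presample size, whereas we allow general procedures and compare each with no selection. Goel and DeGroot (1992) establish the loss from truncation. Blackwell and Hodges (1957), Henry (2009), and Felgenhauer and Schulte (2014) study particular forms of manipulation and private experimentation.

Critical values that correct for an analyst's discretion have been developed for adaptive trials (Proschan and Hunsberger, 1995), specification search (White, 2000; Berk et al., 2013), and repeated experimentation (McCloskey and Michaillat, 2024). Our subject is the power that remains after such a correction.

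Our tools are the isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1978), and the symmetrization and concavity inequality of Ehrhard (1983). When all data are seen before any move, Theorem 1 and the convexity in Theorem 2 follow directly from these results. Ehrhard also showed that symmetrization respects enlargements and convexity. What we add is that backward induction can be written as a sequence of such operations, so that the conclusions hold for sequential games. For the maximum of a fixed normal vector, Ding, Eldan, and Zhai (2015) relate a large mean to improved concentration, and Paouris and Valettas (2018) derive deviation bounds from Ehrhard's inequality. The bound in Theorem 2 is in the same spirit.

## 2 Statistical Setup

The state is $\theta\in\mathbb R$. Noise is a finite-dimensional random vector $\xi$ whose distribution is known and does not depend on $\theta$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

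**Selection Games.** A *selection game* is a finite rooted tree with four kinds of nodes.

- At an *observation node*, which has one successor, the researcher and the challenger both see a signal. The signal is an affine function of $(\theta,\xi)$ attached to that node.
- At a *researcher node*, the researcher chooses a successor.
- At a *challenger node*, the challenger chooses a successor.
- At a *leaf* $j$, the estimate $y_j=\theta+e_j$ is reported. The error $e_j$ is an affine function of $\xi$ with a continuous distribution.

Moves may depend on all earlier signals and moves. The reported estimate need not have been seen beforehand. Means and variances of the errors $e_j$ always refer to their distributions before selection.

The evaluator announces a critical value $c$ and accepts if the report is at least $c$. The researcher maximizes the probability of acceptance and the challenger minimizes it. The researcher *acts alone* if there are no challenger nodes.

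**Power Function.** Fix $\theta$ and $c$. At each leaf, compute the probability of acceptance given the signals on the path to that leaf. Then work backward, taking maxima at researcher nodes, minima at challenger nodes, and conditional expectations at observation nodes. The value at the root is denoted by $v(\theta)$, and we call $v$ the *power function*. In state $\theta$, a researcher who always picks a maximizing successor secures acceptance with probability at least $v(\theta)$. A challenger who always picks a minimizing successor holds this probability to at most $v(\theta)$.

Given $\theta$, each signal is equivalent to a fixed linear function of $\xi$. Hence

$$v(\theta)=1-G(c-\theta)$$

for some function $G$. Changing the critical value from $c$ to $c'>c$ lowers the value by at most $\sum_j\Pr(c\le y_j<c')$, and it follows that $G$ is a continuous distribution function. When the researcher reports the highest of $k$ independent draws with noise distribution $F$, we have $G=F^k$.

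**Knowledge of the State.** The power function describes behavior in each of three settings.

(a) *Informed parties.* The parties know $\theta$. The acceptance probability is $v(\theta)$.

(b) *Partisans.* There are two states $\theta_L<\theta_H$, and nobody knows which is true. The researcher plays optimally for $\theta_H$ and the challenger for $\theta_L$. The false positive rate is then at most $v(\theta_L)$ and power is at least $v(\theta_H)$. If the researcher acts alone, the bound on false positives holds however the researcher plays.

(c) *Full inspection.* All estimates are seen before the first move. It is then optimal, for every $\theta$ and $c$, for the researcher to maximize the report and for the challenger to minimize it. Beliefs play no role, and the report is a location experiment with noise distribution $G$.

A researcher who updates a prior about $\theta$ is considered in Section 5.1.

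**The Evaluator's Problem.** The evaluator has a prior on $\theta$ and faces a *monotone decision problem*. There are actions $a_1<\dots<a_L$ and states $\theta_1\le\dots\le\theta_{L-1}$ such that the gain from $a_{\ell+1}$ over $a_\ell$ is nonpositive for $\theta\le\theta_\ell$ and nonnegative for $\theta>\theta_\ell$. Testing is the case $L=2$.

The benchmark is the *random experiment* with standard error $s$, in which the evaluator observes a draw from $N(\theta,s^2)$. For $s=\sigma/\sqrt n$, this is equivalent to observing a whole random sample of size $n$ from $N(\theta,\sigma^2)$. Cutoff rules are optimal in this experiment (Karlin and Rubin, 1956). The best test with false positive rate $\alpha$ in state $\theta$ has power $\Phi(\Phi^{-1}(\alpha)+(\theta'-\theta)/s)$ in state $\theta'>\theta$.

## 3 Welfare Impact of Sequential Selection

### 3.1 General Selection Games

**Theorem 1.** *Consider a selection game in which $\xi$ is normal and every error $e_j$ has variance at most $s^2$. For every critical value and all states $\theta<\theta'$,*

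$$v(\theta')\;\ge\;\Phi\!\left(\Phi^{-1}(v(\theta))+\frac{\theta'-\theta}{s}\right).\tag{1}$$

Equivalently, $G$ is less dispersed than $N(0,s^2)$: any two of its quantiles are at most as far apart as the corresponding normal quantiles. Equality holds in (1) when the game has a single estimate with variance $s^2$. Thus the evaluator's worst case is the game in which nobody has any discretion.

**Corollary 1.** *Under the assumptions of Theorem 1, in each of settings (a), (b), and (c) and in every testing problem, some critical value gives the evaluator at least the optimal payoff of the random experiment with standard error $s$. In setting (c), a cutoff rule does so in every monotone decision problem.*

To see the idea of the proof, standardize the signals seen so far into a vector $w$ of independent standard normal variables. Let $V(w,\theta)$ be the continuation value. Adding one more standard normal coordinate $z$, represent this value by the set

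$$\{(w,z):z\le\Phi^{-1}(V(w,\theta))\}.$$

Suppose that raising the state by $t$ pushes the boundary of this set outward by at least $t/s$ everywhere. This is true at a leaf, where the set is a half-space. It remains true at a researcher node, where the set is a union, and at a challenger node, where it is an intersection. At an observation node, each two-dimensional section of the set is replaced by a half-line with the same probability. The isoperimetric inequality says that half-lines gain the least probability when enlarged, so the property survives this step too. At the root it is inequality (1).

**Truncation Revisited.** The theorem sheds light on the contrast noted by DOS. Let the researcher draw up to $k$ normal observations and report the last one drawn. Stopping at the first observation above a fixed point $\underline x<c$ produces, for large $k$, a truncated observation, which is less accurate than a random one. But this rule is not a best response to the evaluator's standard, since it gives up on observations between $\underline x$ and $c$ that are sure to be rejected. A researcher who optimizes continues until an observation reaches $c$, and then $G=F^k$. Harmful truncation and beneficial selection of the maximum arise from two ways of playing the same game.

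### 3.2 Bias and Accuracy

We now let the researcher act alone and normalize the null state to zero. Fix a significance level $\alpha\in(0,1/2]$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The random experiment uses critical value $sz_\alpha$. The selection game uses the critical value $c$ at which $v(0)=\alpha$. The required correction, in standard errors, is

$$b=\max\{c/s-z_\alpha,\,0\}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the researcher acts alone.*

*(i) The function $\Phi^{-1}(v(\theta))$ is convex in $\theta$.*

*(ii) If the leaves carry at most $N\ge2$ distinct estimates, all unbiased, then $b^2<2\log N$ and, for every $\theta>0$,*

$$v(\theta)\;\ge\;\Phi\!\left(\frac{\theta}{s\sqrt{1-b^2/(2\log N)}}-z_\alpha\right).\tag{2}$$

*(iii) For every $\lambda\in(0,1)$ there is a sequence of such games along which $b^2/(2\log N)\to\lambda$ and the two sides of (2) have the same limit.*

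If $s$ is the standard error of a sample of size $n$, the corrected test is therefore at least as powerful as a test on a random sample of size

$$\frac{n}{1-b^2/(2\log N)}.$$

In particular, any discretion that forces the evaluator to raise the critical value strictly increases power. The bound depends on the game only through $b$ and $N$.

The reason is that a finite menu cannot help the researcher much in very low states, where acceptance is at most $N$ times as likely as with a fixed estimate. If the menu helps a great deal near the null, the power function must rise quickly in between. By convexity, it keeps rising at least as quickly beyond the null.

**Extreme Selection.** For large $N$, the Bonferroni correction is about $\sqrt{2\log N}$ standard errors. By (2), whenever the required correction is asymptotically this large, power tends to one against every fixed alternative.

For example, let the researcher choose $n$ out of $k$ independent normal observations, with $n$ fixed and $k\to\infty$, and require that each be kept or discarded on arrival. Here $\log N\sim n\log k$. For any $\eta>0$, with probability tending to one the researcher can collect $n$ observations whose noise exceeds $(1-\eta)\sqrt{2\log k}$ standard deviations. Hence $b^2/(2\log N)\to1$. The full-information limit found by DOS does not require the researcher to see the presample before choosing.

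### 3.3 Necessity of Normal Noise

Let $x_i=\theta+\varepsilon_i$ for $i=1,2$, where $\varepsilon_1,\varepsilon_2$ are independent draws from $F$. In a *comparison game* with precision $t>0$, one party sees $x_1-x_2+Z/t$, where $Z$ is an independent standard normal variable, and chooses which observation is reported. Whatever the state and the critical value, the researcher optimally picks the observation that looks higher, and the challenger the one that looks lower. If $F$ is normal, Theorem 1 applies to both versions of the game.

**Theorem 3.** *Suppose that $F$ has a logconcave density and is not normal. For at least one choice of the moving party, and all sufficiently small $t$, there are two states and a false positive rate at which every test based on the report has strictly less power than the best test based on one random observation. If $F$ is symmetric, the moving party can be the researcher.*

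With logistic noise, for instance, DOS show that selecting the higher of two observations is beneficial. Theorem 3 shows that this can fail when the researcher has only a rough idea of which one is higher. Weak selection tilts the noise density, and only for the normal distribution does a tilt move all quantiles by the same amount.

## 4 Applications

Throughout this section noise is normal with known covariance.

### 4.1 Selective Enrollment in Trials

Up to $k$ patients arrive in sequence. Untreated outcomes are independent and identically distributed with variance $\sigma^2$, and treatment adds $\theta$. On each arrival the researcher sees a prognostic signal, jointly normal with the untreated outcome. The researcher then assigns the patient to treatment or control, or turns the patient away, subject to ending with $n$ patients in each arm. Outcomes may be observed as they accrue.

Each leaf specifies two fixed groups. The difference between their means is unbiased and has variance $2\sigma^2/n$, as in a randomized trial. By Theorem 1, once the critical value is corrected, the optimally subverted trial is at least as powerful as the randomized one. By Theorem 2, it is strictly more powerful whenever subversion would inflate the false positive rate of the usual test.

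Site selection works in the same way. Let $\theta$ be the population average effect, and include the normally distributed deviations of site effects from $\theta$ in $\xi$. If sites are independent and identically distributed, optimally piloting $k$ sites and reporting the average from $n$ of them supports a test about the population effect that is at least as powerful as one based on $n$ random sites.

### 4.2 Specification Search and Optional Stopping

Let $\hat\theta_1,\dots,\hat\theta_N$ be unbiased linear estimates computed from overlapping data, with standard errors $s_j\le s$. They may differ in the controls included, the observations dropped, or the date at which sampling stops. The researcher explores them under any rules that can be written as a finite tree, such as a budget on the number of regressions. The evaluator accepts if the reported ratio $\hat\theta_j/s_j$ is at least $q$.

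This is a selection game with $y_j=\hat\theta_j-qs_j$ and critical value zero. Choosing $q$ to control false positives against the researcher's best strategy therefore costs no power relative to preregistering an estimate with standard error $s$, provided that the researcher also searches optimally under the alternative. It is essential that every admissible specification estimates the same effect.

### 4.3 Regression with Unknown Coefficients

DOS (2018, Section 4.2) consider a regression in which the regressors define strata. From each stratum $g$, the sample contains the $n_g$ individuals with the highest errors among $k_g$ candidates. They assume that the covariate coefficients are known, and conjecture in their footnote 32 that selection remains beneficial when these are unknown.

Suppose that errors are independent $N(0,\sigma^2)$ and that the design has full rank. If the set $I_g$ is sampled from stratum $g$, the least squares estimate of the coefficient of interest is

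$$\theta+\sum_g\lambda_g\sum_{i\in I_g}\varepsilon_i .$$

The weights $\lambda_g$ do not depend on the sets chosen, and the other coefficients do not appear. Some weights may be negative. Assign those strata to the challenger and the rest to the researcher, with full inspection. Both parties then choose the highest errors, which is exactly the selection rule of DOS.

By Theorem 1, the least squares error is less dispersed in the selected sample than in a random sample, whatever the other coefficients are. This confirms the conjecture for normal errors and inference based on least squares.

## 5 Extensions

### 5.1 Learning about the State

Suppose that the researcher and the evaluator share a normal prior on $\theta$. The researcher learns about $\theta$ only through the signals in the game.

**Proposition 1.** *Let $\theta\sim N(\mu,\tau^2)$ be independent of the normal vector $\xi$. Suppose that every error has variance at most $s^2$, and that the researcher acts alone and optimizes under this prior.*

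*(i) If acceptance pays the evaluator $\theta-R$, for a constant $R$, and rejection pays zero, some critical value gives at least the optimal expected payoff of the random experiment.*

*(ii) If instead the evaluator estimates $\theta$ under quadratic loss and the researcher maximizes the expected estimate, some increasing affine function of the report has expected loss at most that of the posterior mean in the random experiment.*

### 5.2 Other Noise Distributions

A *sampling game* of size $n$ is based on observations $x_i=\theta+\varepsilon_i$, $i=1,\dots,k$, with independent noise drawn from a distribution $F$ with density $f$. Every signal is one of the observations, and every estimate is the average of $n$ distinct observations. Although such a game can hurt the evaluator, a mild tail condition ensures that effects of order $1/\sqrt n$ remain detectable, however large $k$ is.

**Proposition 2.** *Suppose that $f\ge\kappa\min\{F,1-F\}$ for some $\kappa>0$. In every sampling game of size $n$, for all $\theta<\theta'$ with $0<v(\theta)<1$,*

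$$\frac{v(\theta')}{1-v(\theta')}\;\ge\;\frac{v(\theta)}{1-v(\theta)}\,\exp\!\left(\tfrac25\,\kappa\sqrt n\,(\theta'-\theta)\right).$$

Every logconcave density with variance $\sigma^2$ satisfies the hypothesis with $\kappa=1/(\sqrt3\,\sigma)$ (Bobkov, 1999). For samples of size one, an exact comparison holds under the condition of DOS for the maximum together with its mirror image for the minimum.

**Proposition 3.** *Suppose that $f$ is positive and logconcave, and that both $-\log F$ and $-\log(1-F)$ are logconcave. In every sampling game of size one, for all $\theta<\theta'$, the value $v(\theta')$ is at least the power of the best test with false positive rate $v(\theta)$ based on one random observation.*

The proposition covers logistic noise. It is consistent with Theorem 3 because sampling games have no noisy signals.

### 5.3 Limits of the Comparison

Even with standard normal noise, the comparison can fail outside our assumptions on behavior.

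**Uncertain Opportunities.** Let an unobserved fair coin decide whether the researcher reports one draw or the best of $k$. For large $k$, the acceptance probability stays near $1/2$ over a long interval of states, which violates (1).

**Costly Moves.** Let an informed researcher, who values acceptance at one, have the option of paying $1/2$ in advance to report the best of five draws instead of one. The option is bought in intermediate states but not in high ones. At the state where the researcher stops buying it, the acceptance probability falls by $1/2$.

**Optimizing for the Null.** Let the researcher see $x_1$ and then choose between $(x_1+x_2)/2$ and $(x_1+x_3)/2$, where the noise in $x_3$ has vanishing variance. A researcher who optimizes for $\theta_L$ chooses $x_3$ when $x_1>2c-\theta_L$. In the limit, in both $\theta_L$ and $\theta_H$, acceptance occurs when $x_1>2c-\theta_L$ or $x_1+x_2\ge2c$. By the Neyman–Pearson lemma, this is strictly less powerful than the best test of the same size based on $(x_1,x_2)$.

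## 6 Conclusion

With normal noise, the benefit of anticipated selection does not depend on independence, on selection by rank, or on the researcher seeing all the data at once. It holds in every finite game of costless, optimal, and commonly informed choices among estimates of the same effect. When the researcher acts alone on a menu of unbiased estimates, the correction needed to control false positives also certifies a gain in power. In this environment, a case for removing discretion must rest on other grounds, such as ignorance of the researcher's options, costs of using them, or the presence of noisier or invalid specifications.

Two questions remain open. We have compared each game with no selection, and have not determined when one game is better than another. We have also let the evaluator announce the standard in advance. It would be useful to know which sequential games admit an equilibrium with the same guarantee when the evaluator cannot commit.

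## A Proofs

Let $\gamma$ be the standard normal measure on $\mathbb R^2$ and let $D$ be the closed unit disk. We use two classical results.

*Isoperimetric inequality* (Borell, 1975; Sudakov and Tsirelson, 1978). For every Borel set $A$ and every $r\ge0$,

$$\Phi^{-1}(\gamma(A+rD))\ge\Phi^{-1}(\gamma(A))+r.\tag{3}$$

*Ehrhard's inequality* (Ehrhard, 1983). For convex sets $A,B$ with measures in $(0,1)$ and every $\lambda\in[0,1]$,

$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\,\Phi^{-1}(\gamma(A))+(1-\lambda)\,\Phi^{-1}(\gamma(B)).\tag{4}$$

We also use a simple stability property. If the payoff at each leaf $j$ is changed by a random amount $\Delta_j$, the value changes by at most $\sum_jE|\Delta_j|$, because the expected payoff of every strategy pair does.

**Proof of Theorem 1.** *Step 1: coordinates.* Each node $\nu$ is reached by a unique path. Given $\theta$, the signals seen before reaching $\nu$ are equivalent to a fixed list of centered normal variables, and this list does not depend on $\theta$. Orthonormalize the list in order of appearance, deleting any observation node whose signal is determined by earlier ones. The information at $\nu$ is then a standard normal vector $w$. Each observation node appends to $w$ one standard normal coordinate independent of it. Moves depend only on past signals and moves, so they convey no further information about $\xi$.

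At a leaf we can write $e_j=m+a\cdot w+\omega Z$, where $Z$ is standard normal and independent of $w$, $\omega\ge0$, and $|a|^2+\omega^2\le s^2$. Assume for now that $\omega>0$ at every leaf. Then every continuation value $V_\nu(w,\theta)$ lies in $(0,1)$, and $Y_\nu=\Phi^{-1}(V_\nu)$ is finite and continuous.

*Step 2: induction.* We claim that at every node, for all $w$, $\delta$, $\theta$ and all $r,t\ge0$,

$$|\delta|^2+r^2\le (t/s)^2\quad\Longrightarrow\quad Y_\nu(w+\delta,\theta+t)\ge Y_\nu(w,\theta)+r.\tag{5}$$

At a leaf, $Y_\nu(w,\theta)=(\theta+m+a\cdot w-c)/\omega$. The conclusion of (5) reads $\omega r-a\cdot\delta\le t$, which follows from the Cauchy–Schwarz inequality.

At a researcher or challenger node, $Y_\nu$ is the maximum or minimum of finitely many functions that satisfy (5). It therefore satisfies (5).

At an observation node with successor $\nu'$, define

$$A(w,\theta)=\{(x,z)\in\mathbb R^2: z\le Y_{\nu'}((w,x),\theta)\}.$$

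Integrating first over $z$ gives

$$\gamma(A(w,\theta))=\int V_{\nu'}((w,x),\theta)\varphi(x)\,dx=V_\nu(w,\theta).$$

Take $\delta,r,t$ as in (5), a point $(x,z)\in A(w,\theta)$, and a point $(x',z')\in rD$. Then $|(\delta,x')|^2+|z'|^2\le(t/s)^2$. Applying (5) at $\nu'$,

$$Y_{\nu'}((w+\delta,x+x'),\theta+t)\ge Y_{\nu'}((w,x),\theta)+|z'|\ge z+z'.$$

Hence $A(w,\theta)+rD\subseteq A(w+\delta,\theta+t)$, and (3) gives (5) at $\nu$.

At the root the vector $w$ is empty, and (5) with $r=t/s$ is (1).

*Step 3: removing the assumption $\omega>0$.* Add to every estimate an independent $N(0,\eta^2)$ term that is never observed. Steps 1 and 2 give (1) for the perturbed game, with $s^2+\eta^2$ in place of $s^2$. Each $y_j$ has a continuous distribution, so the probability that the perturbation moves it across $c$ vanishes as $\eta\to0$. By the stability property the perturbed power functions converge pointwise to $v$, and (1) follows. ∎

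**Proof of Corollary 1.** By (1), on the interval where $0<G<1$ the function $s\Phi^{-1}(G(x))$ increases at least as fast as $x$. Since $G$ is continuous, this function has an inverse $T$ defined on $\mathbb R$, which is increasing and 1-Lipschitz.

Let $\bar c_1\le\dots\le\bar c_{L-1}$ be optimal cutoffs in the random experiment. Set

$$c_\ell=\theta_\ell+T(\bar c_\ell-\theta_\ell),$$

leaving infinite cutoffs unchanged. This expression is nondecreasing in both $\theta_\ell$ and $\bar c_\ell$, so the new cutoffs are ordered.

In settings (a) and (c), the probability of reaching cutoff $\ell$ in state $\theta_\ell$ is the same in the game as in the random experiment. By (1), it is weakly higher in the game when $\theta>\theta_\ell$ and weakly lower when $\theta<\theta_\ell$. The payoff in state $\theta$ equals the payoff from $a_1$ plus the sum over $\ell$ of this probability times the gain from $a_{\ell+1}$ over $a_\ell$. Every term weakly improves.

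In setting (b), the acceptance probability is at most $v(\theta_L)$ in the low state and at least $v(\theta_H)$ in the high state. This can only help if the evaluator prefers rejection in the former and acceptance in the latter. Otherwise a constant decision is optimal. ∎

**Proof of Theorem 2.** (i) First assume $\omega>0$ at every leaf. We show that each $Y_\nu$ is jointly convex in $p=(w,\theta)$. At a leaf it is affine, and at a researcher node it is a maximum of convex functions. At an observation node, let

$$C(p)=\{(x,z):z\ge Y_{\nu'}((w,x),\theta)\}.$$

Convexity of $Y_{\nu'}$ implies that $C(p)$ is convex and that

$$\lambda C(p)+(1-\lambda)C(p')\subseteq C(\lambda p+(1-\lambda)p').$$

Since $\Phi^{-1}(\gamma(C(p)))=-Y_\nu(p)$, inequality (4) shows that $Y_\nu$ is convex.

The general case follows from the limit in Step 3 above. Here $v>0$, because the researcher can head for a fixed leaf. Thus $Y=\Phi^{-1}(v)$ is convex with values in $(-\infty,\infty]$.

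(ii) Rescale so that $s=1$. We have $Y(0)=-z_\alpha$, and $Y$ is finite near zero by continuity of $v$. By Theorem 1 its right derivative at zero is $1/\rho$ for some $\rho\in(0,1]$. Convexity gives

$$Y(\theta)\ge\theta/\rho-z_\alpha\qquad\text{for all }\theta\in\mathbb R.\tag{6}$$

Fix $x\ge0$ and let $u=\sqrt{x^2+2\log N}$. In state $c-u$, acceptance requires one of at most $N$ centered normal errors, each with variance at most one, to reach $u$. The function

$$e^{x^2/2}\Phi(-x)=\int_0^\infty e^{-xy}\varphi(y)\,dy$$

is decreasing in $x$. Therefore

$$v(c-u)\le N\Phi(-u)\le Ne^{(x^2-u^2)/2}\Phi(-x)=\Phi(-x).$$

Combining this with (6) at $\theta=c-u$ gives $c-\rho z_\alpha\le\sqrt{x^2+2\log N}-\rho x$. Take the infimum over $x\ge0$. Since $z_\alpha\ge0$ and $\rho\le1$,

$$c-z_\alpha\le c-\rho z_\alpha\le\sqrt{2(1-\rho^2)\log N}.$$

Thus $0<\rho^2\le1-b^2/(2\log N)$, and (6) gives (2).

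(iii) Keep $s=1$ and let $e_j=\sqrt{1-\lambda}\,Z_0+\sqrt\lambda\,Z_j$ for $j=1,\dots,N$, with independent standard normal $Z_0,\dots,Z_N$. The researcher sees all estimates and reports the highest. It is standard that $\max_{1\le j\le N}Z_j-\sqrt{2\log N}\to0$ in probability. Hence

$$c=\sqrt{2\lambda\log N}+\sqrt{1-\lambda}\,z_\alpha+o(1).$$

It follows that $b^2/(2\log N)\to\lambda$ and $v(\theta)\to\Phi(\theta/\sqrt{1-\lambda}-z_\alpha)$. ∎

**Proof of Theorem 3.** After a positive signal, any pair $(\varepsilon_1,\varepsilon_2)$ with $\varepsilon_1>\varepsilon_2$ has at least the posterior density of the reversed pair. This verifies the optimal choices described in the text. The reported noise therefore has density

$$f_t(x)=2f(x)\,E\,\Phi(t(x-\varepsilon_2)),$$

where $t>0$ represents the researcher's game and $t<0$ the challenger's game with precision $|t|$. This density is logconcave, since products and convolutions preserve logconcavity (Prékopa, 1973). Cutoff tests are thus most powerful.

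Let $F_t$ be the corresponding distribution function and let $\bar\varepsilon$ be the mean of $F$. On the interior of the support, where $f$ is positive and continuous, define

$$q_t(x)=F_t^{-1}(F(x)),\qquad K(x)=\frac1{f(x)}\int_x^\infty(y-\bar\varepsilon)f(y)\,dy>0.$$

The function $K$ is the kernel of Stein (1986). By dominated convergence, $F_t(x)$ is continuously differentiable in $(t,x)$ there, and its derivative in $t$ at zero is $-2\varphi(0)f(x)K(x)$. The implicit function theorem gives

$$q_t(x)=x+2\varphi(0)K(x)\,t+o(t).\tag{7}$$

Suppose that $K$ is constant. Differentiating its definition gives $Kf'(x)=-(x-\bar\varepsilon)f(x)$, so $f$ is proportional to a normal density on its support. The integral defining $Kf$ vanishes at both ends of the support, so the support is $\mathbb R$ and $F$ is normal.

As $F$ is not normal, there are therefore $x<x'$ with $K(x)\ne K(x')$. By (7), for all small $t$ with the sign of $K(x')-K(x)$,

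$$q_t(x')-q_t(x)>x'-x.$$

Take $\theta_L=0$ and $\theta_H=x'-x$. With a random observation, cutoff $x'$ has false positive rate $1-F(x')$ and false negative rate $F(x)$. With the report, the same false positive rate requires cutoff $q_t(x')$. Its false negative rate is

$$F_t\big(q_t(x')-(x'-x)\big)>F_t(q_t(x))=F(x).$$

If $F$ is symmetric, so is $K$. We can then reflect the pair if necessary to obtain $K(x')>K(x)$, which corresponds to $t>0$. ∎

**Proof of Proposition 1.** Let $S^2=\tau^2+s^2$. Write $\theta=m+\tau\zeta$ with $\zeta$ standard normal, and regard the prior mean $m$ as the state and $(\zeta,\xi)$ as the noise. The researcher's problem is then a selection game with known state $m=\mu$ and error variances at most $S^2$.

Hold fixed a strategy, as a function of the signals. Let $H$ be the resulting acceptance indicator or report, and let $P(m)$ be its expectation under prior mean $m$. Differentiating the prior density gives

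$$\operatorname{Cov}(\theta,H)=\tau^2P'(\mu).\tag{8}$$

(i) Let $\Phi(q)$ be the acceptance probability under the optimal cutoff in the random experiment. The evaluator's payoff there is $(\mu-R)\Phi(q)+\tau^2\varphi(q)/S$.

Choose $c$ so that the value $\bar v$ of the new game satisfies $\bar v(\mu)=\Phi(q)$. Fix any strategy that is optimal at $\mu$. Then $P\le\bar v$, with equality at $\mu$. By Theorem 1, for $t>0$,

$$P(\mu-t)\le\bar v(\mu-t)\le\Phi(q-t/S).$$

Hence $P'(\mu)\ge\varphi(q)/S$. By (8), the evaluator's payoff is $(\mu-R)\Phi(q)+\tau^2P'(\mu)$, which proves the claim.

(ii) Facing an increasing affine rule, the researcher maximizes the expected report $Ey$. The optimal value is $m+B$ for a constant $B$. For a strategy optimal at $\mu$ we have $P(m)\le m+B$, with equality at $\mu$. Thus $P'(\mu)=1$, and $\operatorname{Cov}(\theta,y)=\tau^2$ by (8).

Next we bound the variance of $y$. Without changing the outcome distribution, assume that the strategy picks a maximizing successor at every node. Let $M_\nu(w)$ and $Q_\nu(w)$ be the conditional mean and variance of the report from node $\nu$ onward, in the coordinates of Step 1 above. Each $M_\nu$ is Lipschitz. We claim that

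$$Q_\nu+|\nabla M_\nu|^2\le S^2\quad\text{almost everywhere.}$$

At a leaf, the left side is $\omega^2+|a|^2\le S^2$. At a researcher node the claim is inherited from the chosen successor, because two Lipschitz functions have the same gradient almost everywhere on the set where they agree. At an observation node with new coordinate $x$, use the law of total variance and the inequality $\operatorname{Var}g(Z)\le Eg'(Z)^2$ for standard normal $Z$ (Chernoff, 1981). Together with Jensen's inequality, they give

$$Q_\nu\le E\big[Q_{\nu'}+(\partial_xM_{\nu'})^2\big],\qquad|\nabla M_\nu|^2\le E|\nabla_wM_{\nu'}|^2.$$

Adding these proves the claim, and at the root $\operatorname{Var}y\le S^2$.

The rule $\mu+(\tau^2/S^2)(y-\mu-B)$ therefore has expected loss at most $\tau^2-\tau^4/S^2$. This is the posterior variance in the random experiment. ∎

**Proof of Proposition 2.** Let $\beta=2\kappa/5$ and $J(p)=\beta p(1-p)$. We first show, following Bobkov and Houdré (1997), that every Lipschitz $g:\mathbb R\to[0,1]$ satisfies

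$$J(Eg)\le E\sqrt{J(g)^2+g'^2},\tag{9}$$

where expectations are under $F$. Let $x_0$ be a median of $F$ and let $u=|g-g(x_0)|\le1$. Integrating outward from $x_0$,

$$\kappa\,Eu^2\le\kappa\int2u|g'|\min\{F,1-F\}\,dx\le2E[u|g'|].$$

By Cauchy–Schwarz,

$$\sqrt{J(g)^2+g'^2}\ge u|g'|+\sqrt{1-u^2}\,J(g)\ge u|g'|+(1-u^2)J(g).$$

Since $J\le\beta/4$ and $\kappa/2-\beta/4=\beta$, the right side of (9) is at least

$$EJ(g)+\beta Eu^2\ge EJ(g)+\beta\operatorname{Var}g=J(Eg).$$

Now delete repeated observations from the tree, and insert observation nodes just before each leaf so that all reported observations are seen. This leaves the value unchanged. Replace the payoff at leaf $j$ by $1/(1+e^{-M(y_j-c)})$, where $M>0$. Continuation values are then Lipschitz functions $V_\nu(w,\theta)$, where $w$ lists the noise terms seen so far. With $C=\sqrt{1/n+\beta^2/M^2}$, we claim that

$$\sqrt{J(V_\nu)^2+|\nabla_wV_\nu|^2}\le C\,\partial_\theta V_\nu\quad\text{almost everywhere.}\tag{10}$$

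At a leaf, (10) holds with equality. At a move, the value and its gradient agree almost everywhere with those of some successor. At an observation node with new noise term $x$, differentiate under the expectation and apply the induction hypothesis, Jensen's inequality for the Euclidean norm, and (9):

$$\begin{aligned}C\,\partial_\theta V_\nu&\ge E\sqrt{J(V_{\nu'})^2+(\partial_xV_{\nu'})^2+|\nabla_wV_{\nu'}|^2}\\&\ge\sqrt{\Big(E\sqrt{J(V_{\nu'})^2+(\partial_xV_{\nu'})^2}\Big)^2+|\nabla_wV_\nu|^2}\\&\ge\sqrt{J(V_\nu)^2+|\nabla_wV_\nu|^2}.\end{aligned}$$

This is the tensorization step of Bobkov (1997a).

At the root, (10) says that the log odds of the value have slope at least $\beta/C$. As $M\to\infty$, the value converges to $v$ by the stability property, and $\beta/C\to\beta\sqrt n$. ∎

**Proof of Proposition 3.** Let $\Delta=\theta'-\theta$. With one random observation, the best test of size $p$ has power $\pi(p)=1-F(F^{-1}(1-p)-\Delta)$. The function $\pi$ is increasing and concave, with $\pi(0)=0$ and $\pi(1)=1$.

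For $t>0$, define $A(t)=-\log(1-\pi(1-e^{-t}))$ and $B(t)=-\log\pi(e^{-t})$. Then $A$ maps $-\log F(x)$ to $-\log F(x-\Delta)$, and $B$ maps $-\log(1-F(x))$ to $-\log(1-F(x-\Delta))$. For any positive logconcave $h$, the ratio $h(x-\Delta)/h(x)$ is nondecreasing in $x$. Hence $A(t)/t$ is nonincreasing and $B(t)/t$ is nondecreasing. So $A$ is subadditive and $B$ is superadditive, which means that

$$\pi(p+(1-p)q)\le\pi(p)+(1-\pi(p))\pi(q),\qquad\pi(pq)\le\pi(p)\pi(q).\tag{11}$$

Conditions of this form appear in the static isoperimetric problem of Bobkov (1997b). They imply that, for $0\le q_0\le q_1\le1$,

$$\pi(pq_1+(1-p)q_0)\le\pi(p)\pi(q_1)+(1-\pi(p))\pi(q_0).\tag{12}$$

Indeed, fix $p$ and $pq_1+(1-p)q_0$. The feasible pairs $(q_0,q_1)$ form a segment, on which the right side of (12) is concave, so it suffices to check the endpoints. At an endpoint, either $q_0=q_1$ and (12) is an equality, or $q_0=0$ or $q_1=1$ and (12) reduces to (11).

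Modify the tree as in the previous proof. In a given state, continuation values depend only on which of the observations seen so far reach $c$, and they are nondecreasing in each of these indicators. We claim that $V_\nu(\theta')\ge\pi(V_\nu(\theta))$ at every node and for every pattern of indicators.

At a leaf, both values are zero or both are one. Maxima and minima preserve the inequality, since $\pi$ is increasing. At an observation node, the new observation reaches $c$ with probability $p=1-F(c-\theta)$ in state $\theta$ and with probability $\pi(p)$ in state $\theta'$, so (12) gives the induction step. The claim at the root is the proposition. ∎
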